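# Iterating the Pareto Meet Minimum: Two Steps for Three Players, Undecidable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who miscoordinate in a bargaining problem can renegotiate to a Pareto improvement, but they may then disagree over which one. DiGiovanni, Clifton and Macé address this selection problem with the *Pareto meet minimum* (PMM), the profile of each player's lowest efficient payoff. With three or more players, and no ability to burn utility, the PMM can be infeasible even with correlated randomization. The players must then select among the feasible outcomes below it. This is a new bargaining problem with its own PMM, and we ask whether the resulting regress ends. For compact convex feasible sets it converges to a feasible point, the *iterated PMM*, which is the best fallback that undermines no efficient agreement at any stage. For three players, we show that the regress stops within two steps. For four players it can run forever and erase the whole improvement, and whether this happens in a given finite game with rational payoffs is undecidable. For eight players, the iterated PMM cannot even be approximated.

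## 1 Introduction

AI agents that negotiate for different principals may make incompatible commitments. *Safe Pareto improvements* (SPIs) [7] aim to limit the damage: the agents change how they play so that nobody is worse off, however they would have played by default. But there are usually many SPIs, and the agents rank them differently. Choosing one is therefore another bargaining problem, the *SPI selection problem*.

DiGiovanni, Clifton and Macé [2] (hereafter "DCM") give a partial solution for program games. Under assumptions on beliefs, they show that players are willing to renegotiate at least to the PMM. No player prefers the PMM to any efficient deal, so using it as a fallback gives nobody a reason to refuse such a deal. With two players it is also the best fallback with this property, for both players at once. Nothing is left to bargain over.

DCM state their guarantee for any number of players, under a feasibility hypothesis that they attribute to continuous action sets. With three players, correlated randomization no longer ensures this hypothesis (Example 3.1). When the PMM is infeasible, the harmless fallbacks are the feasible outcomes below it. If players disagree about these, DCM's reasoning applies again: they should fall back to the PMM of this smaller problem. That point may be infeasible too. Does this regress end, and does any improvement survive it?

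We assume that players can use correlated randomization, and that they cannot burn or transfer utility except through actions of the base game. We make three contributions.

1. We show that the regress converges to a feasible point, the *iterated PMM*. We characterize it by two axioms, and as the best fallback of a staged renegotiation game that keeps every efficient agreement an equilibrium (Propositions 1 and 2).
2. We show that for three players the regress stops within two steps, and that for finite games its limit can be computed in polynomial time (Theorem 3). So three players always agree on which harmless fallback is best, even when the PMM is infeasible.
3. We show that for four players it is undecidable whether the regress stops, and whether it leaves any improvement on the default (Theorem 4). For eight players, it is undecidable whether a given player keeps all of her PMM gain or none of it (Theorem 6).

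These results concern improvements that require no agreement on how to divide gains. Players who share a bargaining convention can do better.

## 2 Related Work

**Safe Pareto improvements.** Oesterheld and Conitzer [7] introduce SPIs and the selection problem. The closest work is DCM, whose PMM is the first term of the sequence we study. DCM also consider iterated renegotiation, but their rounds start from a feasible PMM and try to move up. Our sequence starts from an infeasible PMM and moves down. Sauerberg and Oesterheld [10] study whether SPIs exist under several kinds of commitment, and obtain efficient algorithms as well as NP- and graph-isomorphism-hardness results. In [11] they show that burning utility enables additional SPIs, which can be found by linear programming. In our games the existence of an SPI is obvious, and the difficulty lies in selection.

**Reference points in bargaining.** The PMM appears as Roth's point of minimal expectations [9] and in Rabin's model of pre-game communication [8]. In multiobjective optimization it is called the nadir point. Van Damme [12] studies a different repeated truncation of the feasible set, in which two players cut it at their own demands. Our consistency axiom is a special case of Nash's independence of irrelevant alternatives [6].

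**Undecidable dynamics.** Low-dimensional piecewise linear maps can simulate Turing machines [3, 5], and their long-run behavior is undecidable [1]. We borrow from this literature the idea of storing a counter in the size of a real number. Those constructions choose the map freely. We can choose only a convex set of payoffs, from which the PMM determines the map.

## 3 The Selection Regress

### 3.1 Setup: Renegotiation Problems and the PMM

There are $n\ge2$ players. Their default programs produce some outcome of a base game, and we normalize its payoff profile to $0$. A **renegotiation problem** is the set $F$ of feasible payoff profiles that weakly improve on this default. Formally, it is a compact convex set with $0\in F\subseteq\mathbb R^n_+$. For a finite base game with rational payoffs, $F$ is a rational polytope.

DCM's Proposition 2 gives players an incentive to adopt any given renegotiation function, provided they believe that doing so will not be punished. We therefore concentrate on which point of $F$ the function should return.

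Inequalities between vectors are coordinatewise. Let $\mathrm{Eff}(F)$ be the set of $x\in F$ such that no other $y\in F$ has $y\ge x$. The **PMM** of $F$ and the **truncation** of $F$ at $m$ are
$$\mu(F)=\Big(\inf_{x\in \mathrm{Eff}(F)}x_i\Big)_{i=1}^n,\qquad F[m]=\{x\in F:x\le m\}.$$
We call the points of $F[\mu(F)]$ **uncontested**. They are the feasible outcomes that no player prefers to any efficient outcome.

In a **scheduling game**, each player names one of finitely many slots. If all name the same slot, they receive its nonnegative payoff profile. Otherwise they receive the default $0$. Every rational polytope with $0\in F\subseteq\mathbb R^n_+$ arises in this way, with one slot per vertex. In these games every outcome weakly improves on the default, so $\mu(F)$ is exactly DCM's PMM.

**Example 3.1. (An infeasible PMM)** Take the two efficient slots of DCM's Scheduling Game and add a host, who only wants the meeting to happen. The slots pay $(3,1,2)$ and $(1,3,2)$, so the PMM is $(1,1,2)$. Every lottery satisfies $x_3=(x_1+x_2)/2$. Hence the host cannot receive her PMM payoff unless a guest receives more than his, and that guest would then prefer renegotiation to accepting his worse slot. In DCM's terms, the host's Pareto meet projection of the default is empty, so their Theorem 3 does not apply. The best uncontested outcome is $(1,1,1)$.

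### 3.2 The Iterated PMM

The uncontested outcomes form a renegotiation problem of their own, so the construction can be repeated.

**Definition 1.** The **selection regress** of $F$ is the sequence
$$F_0=F,\qquad m^{k+1}=\mu(F_k),\qquad F_{k+1}=F_k[m^{k+1}].$$
It **stops within $k$ steps** if $m^k\in F$. The **iterated PMM** is $m^\infty(F)=\lim_k m^k$.

If $m^k\in F$, then $m^k$ is the greatest element of $F_k$ and the sequence is constant from then on. If the regress never stops, every $F_k$ has at least two efficient points.

A **rule** $\varphi$ picks a point $\varphi(F)\in F$ in each problem. It is **neutral** if $\varphi(F)$ is always uncontested. It is **consistent** if $\varphi(F)=\varphi(F[\mu(F)])$, so that deleting the outcomes excluded by neutrality does not change the choice.

**Proposition 1.** *The iterated PMM exists and is feasible. It is a neutral and consistent rule, and every neutral and consistent rule satisfies $\varphi(F)\le m^\infty(F)$.*

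*Proof.* For $k\ge1$ pick $x^k\in\mathrm{Eff}(F_k)$. Then $0\le m^{k+1}\le x^k\le m^k$. So both sequences converge to the same point, which lies in $F$. This point is at most $m^1$, and replacing $F$ by $F_1$ only shifts the sequence. Finally, a neutral and consistent rule has $\varphi(F)=\varphi(F_k)\le m^{k+1}$ for every $k$. ∎

The iterated PMM also has a strategic meaning. In the **staged renegotiation game** with fallback $y\in F$, each player submits, for every $k\ge0$, either a point of $\mathrm{Eff}(F_k)$ or a pass. The outcome is the point proposed at the first stage where all players propose the same point. If there is no such stage, the outcome is $y$. A *continuation* is the same game with the stages before some $k\ge 0$ deleted. A *subjective equilibrium* is a profile in which each player best responds to some belief about the others.

**Proposition 2.** *All unanimous profiles without passes are Nash equilibria, in all continuations, if and only if $y\le m^\infty(F)$. With $y=m^\infty(F)$, every outcome is at least $m^\infty(F)$, and some subjective equilibrium yields exactly $m^\infty(F)$.*

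*Proof.* Take a unanimous profile that starts with $x\in\mathrm{Eff}(F_k)$. A deviator obtains $x$, a point of $F_{k+1}$, or $y$, and she can force $y$ by always passing. Points of $F_{k+1}$ are at most $x$. So the profile is an equilibrium exactly when $y\le x$. Ranging over $k$ and $x$ gives the first claim.

Now let $y=m^\infty$. Every proposal at stage $k$ is at least $m^{k+1}\ge m^\infty$. Any sequence without passes is a best response to the belief that everyone else submits it. Let all players submit such sequences, with players 1 and 2 differing at every stage that has two or more efficient points. The outcome is either $y$ or the unique efficient point of some $F_k$. Both equal $m^\infty$. ∎

## 4 The Regress and the Number of Players

### 4.1 Three Players

In Example 3.1 one uncontested outcome is best for everyone. With three players this always holds.

**Theorem 3.** *For a compact convex renegotiation problem, the regress stops within one step if $n=2$, and within two steps if $n=3$. For finite base games with rational payoffs and $n\le3$, the iterated PMM can be computed in polynomial time.*

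*Proof.* Write $m=\mu(F)$. For each $i$, the closure of $\mathrm{Eff}(F)$ contains a point $x\ge m$ with $x_i=m_i$. Therefore:

$(*)$ If $\lambda\in\mathbb R^n$ has at most one negative entry, some $x\in F$ has $\lambda\cdot x\ge\lambda\cdot m$.

Let $n=2$ and suppose $m\notin F$. Then some $\lambda$ has $\lambda\cdot x<\lambda\cdot m$ for all $x\in F$. By $(*)$, both entries of $\lambda$ are negative. Taking $x=0$ gives a contradiction.

Let $n=3$, and put $\ell_i=\max\{x_i:x\in F[m]\}$. Suppose that the box $[\ell,m]$ misses $F$. Then some $\lambda$ has $\lambda\cdot x<\lambda\cdot y$ for all $x\in F$ and $y\in[\ell,m]$. By $(*)$, two entries of $\lambda$ are negative, say $\lambda_2$ and $\lambda_3$. Choose $x\in F[m]$ with $x_1=\ell_1$, and let $y=(\ell_1,m_2,m_3)$. Then $\lambda\cdot x\ge\lambda\cdot y$, a contradiction. So the box contains a feasible point. This point is the greatest element of $F[m]$, and thus equals $m^2$.

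An efficient point of a polytope is a convex combination of efficient vertices. So $\mu$ is found by testing each vertex for efficiency with a linear program. In dimension at most three, the vertices of $F$ and $F[m]$ can be listed in polynomial time. ∎

### 4.2 Four Players

The proof above fails once $\lambda$ can have two positive and two negative entries. The next example uses this sign pattern.

**Example 4.1. (A regress that erases the improvement)** Four players must agree on one of two times and one of two places. Players 1 and 2 care only about the time, and receive $(3,1)$ or $(1,3)$. Players 3 and 4 care only about the place, and receive $(3-\varepsilon,1+\varepsilon)$ or $(1+\varepsilon,3-\varepsilon)$, where $0\le\varepsilon<1$. The feasible set is
$$Z_\varepsilon=\Big\{z:\ z_1+z_2=z_3+z_4=s\in[0,4],\ \ z_1,z_2\ge\tfrac s4,\ \ z_3,z_4\ge\tfrac{(1+\varepsilon)s}4\Big\},$$
and the PMM is $(1,1,1+\varepsilon,1+\varepsilon)$.

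Truncate $Z_\varepsilon$ so that the members of one pair get at most $t$ each, and those of the other pair at most $t'$ each, where $0<t<t'\le2$. The efficient points are exactly those with $s=2t$. Indeed, if $s<2t$, each pair can raise its smaller share, or both shares if they are equal. At efficient points the first pair gets $(t,t)$. The lowest efficient payoff of each member of the second pair is
$$t''=\max\{2t-t',\ \kappa t\}\in(0,t),\tag{1}$$
where $\kappa$ is $1/2$ or $(1+\varepsilon)/2$, depending on the pair. So the pairs exchange roles, and the regress never stops.

The successive bounds decrease. If their limit were positive, the first term in (1) would eventually always be the maximum. They would then fall by the same positive amount forever, which is impossible. So they tend to $0$. The iterated PMM is thus $(1,1,1,1)$ when $\varepsilon=0$, and $(0,0,0,0)$ whenever $\varepsilon>0$.

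One might hope to recognize such a collapse from the payoff table. In general this is impossible.

**Theorem 4.** *For each $n\ge4$, there is an algorithm that turns a two-counter machine into an $n$-player scheduling game, with rational payoffs and a strictly positive PMM, such that:*

1. *If the machine halts, the regress stops and the iterated PMM is strictly positive.*
2. *If the machine does not halt, the regress never stops and the iterated PMM is $0$.*

*Hence it is undecidable whether the regress stops, and whether the iterated PMM improves on the default.*

*Proof sketch.* (The full proof is in Appendices A–C.) As in Example 4.1, two pairs of players take turns lowering their bounds. We give the feasible set an almost horizontal face. Convexity limits how much we can bend this face, but an arbitrarily small bend determines where its efficient part begins. This lets us set one player's next bound to a freely chosen function $\Psi$ of the other pair's bounds. After rescaling, the regress follows the recurrence
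$$R_\Psi(c,a,b)=\big(a,\ \Psi(a,b),\ 7a+2b-8c\big).\tag{2}$$

The function $\Psi$ is homogeneous, so it can branch only on the ratio $b/a$. Still, we show that 18 steps suffice to carry out any invertible rational linear map taking one given point near $(1,1,1)$ to another. We can also arrange that each step of each machine instruction occurs in its own range of ratios. A single $\Psi$ then runs the whole machine. While it runs, the bounds shrink geometrically. When it halts, the next bound is feasible. ∎

Together with Proposition 1, this limits what any renegotiation program can do.

**Corollary 5.** *Suppose an algorithm returns the exact rational values of a neutral and consistent rule on four-player scheduling games with rational payoffs. Then in some such game it returns the default, although another neutral and consistent rule makes every player strictly better off.*

*Proof.* Rational polytopes are closed under the regress, so Proposition 1 applies to rules on this class. In case 2 of Theorem 4 the algorithm must return $0$. If it never returned $0$ in case 1, it would decide halting. ∎

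### 4.3 Approximating the Iterated PMM

In Theorem 4, a machine that halts late yields only a small improvement. With more players, a player's entire PMM gain can be at stake.

**Theorem 6.** *For each $n\ge8$, there is an algorithm that turns a two-counter machine into an $n$-player scheduling game with rational payoffs and the following properties. Player 5's payoffs lie in $[0,1]$, and her PMM payoff is $1$. Her iterated PMM payoff is $0$ if the machine halts, and $1$ otherwise. Hence no algorithm approximates this payoff with additive error less than $1/2$.*

*Proof sketch.* (The full proof is in Appendix D.) Players 1–4 run the machine. Players 5–8 wait at the balanced point $(1,1,1,1)$ of Example 4.1. If the machine halts, a single step of the regress unbalances them slightly, and by (1) their bounds then fall to zero. ∎

## 5 Discussion

If each player can separately burn any part of her gain, the PMM is feasible for every $n$ and the regress stops at once. Our results show how much the $n$-player guarantee relies on some such ability. Up to three players can always find a best uncontested fallback without it, and four cannot. Designers of renegotiating agents therefore have a reason to provide a way of burning utility, or else a convention for choosing among uncontested outcomes.

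Several questions remain:

- Can the iterated PMM be approximated for $4\le n\le7$?
- Our games are specially constructed. How much of the PMM survives in random games?
- How much ability to burn utility is needed to bound the length of the regress?

## References

[1] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 2001.

[2] A. DiGiovanni, J. Clifton and N. Macé. Safe Pareto improvements for expected utility maximizers in program games. *AAMAS*, 2025. arXiv:2403.05103.

[3] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.

[4] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[5] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 1990.

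[6] J. Nash. The bargaining problem. *Econometrica*, 1950.

[7] C. Oesterheld and V. Conitzer. Safe Pareto improvements for delegated game playing. *Autonomous Agents and Multi-Agent Systems*, 2022.

[8] M. Rabin. A model of pre-game communication. *Journal of Economic Theory*, 1994.

[9] A. Roth. Independence of irrelevant alternatives, and solutions to Nash's bargaining problem. *Journal of Economic Theory*, 1977.

[10] N. Sauerberg and C. Oesterheld. Promises made, promises kept: Safe Pareto improvements via ex post verifiable commitments. arXiv:2505.00783, 2025.

[11] N. Sauerberg and C. Oesterheld. Expanding and evaluating the applicability of safe Pareto improvements. arXiv:2611.23614, 2026.

[12] E. van Damme. The Nash bargaining solution is optimal. *Journal of Economic Theory*, 1986.

## A A Feasible Set That Executes the Recurrence

A **gate** is a function on $\mathbb R^2_+$ of the form $\Psi(a,b)=a\,\psi(b/a)$, with $\Psi(0,b)=0$. Here $\psi$ is continuous, piecewise linear with finitely many rational pieces, and eventually constant.

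Fix a gate and put $\Phi=\Psi/2$. Let $K(a,b)=N\sum_j|b-r_ja|$, where the $r_j$ are the breakpoints of $\psi$. For a large integer $N$, both $K$ and $K-\Phi$ are convex. For $\xi\ge0$ and $y\in\mathbb R^2_+$, define
$$
\begin{aligned}
g(\xi,y)&=\tfrac72y_1+y_2-2\xi,\\
\tau(\xi,y)&=\tfrac34(y_1+y_2)-\eta\max\{K(y),\ K(y)-\Phi(y)+\xi\},\\
h(\xi,y)&=\min\{g(\xi,y),\ \tau(\xi,y)\}.
\end{aligned}
$$
The maximum in $\tau$ is nonnegative and Lipschitz. Choose a rational $\eta>0$ so small that $\tau$ is nondecreasing in $y$ and the subtracted term is at most $0.01$ on $[0,3]^3$. Then $h$ is concave, positively homogeneous, piecewise linear, and nondecreasing in $y$. Hence
$$\mathcal C=\{(x,y)\in\mathbb R^2_+\times\mathbb R^2_+:\ x_2\le h(x_1,y),\ \ y_2\le h(y_1,x)\}$$
is a rational polyhedral cone. It is invariant under swapping $x$ and $y$.

**Lemma 7.** *Let $a,b,c,e\in[0.995,1.005]$ and suppose $\Psi(a,b)\in[0.99,2.01]$. Put $m=(2c,2e,a,b)$ and $y=(a,b)$. Then $\mathrm{Eff}(\mathcal C[m])=\Gamma\times\{y\}$, where*
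$$\Gamma=\{(\xi,h(\xi,y)):\Phi(y)\le\xi\le2c\},$$
*and*
$$\mu(\mathcal C[m])=\tfrac12\big(\Psi(a,b),\ 7a+2b-8c,\ 2a,\ 2b\big).$$
*If $\Psi(a,b)=2a$, this point lies in $\mathcal C$.*

*Proof.* For $\xi\in[0,2c]$ we have $\tau(\xi,y)\in[1.48,1.51]$. For $\xi\le\Phi(y)$ we have $g(\xi,y)>2.4$, whereas $g(2c,y)\in[0.45,0.55]$. So $h(\cdot,y)$ is constant on $[0,\Phi(y)]$ and strictly decreasing on $[\Phi(y),2c]$, and it ends at $g(2c,y)$. All these values lie between $0$ and $2e$.

Next, let $x\in[0,3]^2$ satisfy
$$\tfrac72x_1+x_2\ge3.1,\qquad x_1+x_2\ge1.4.\tag{3}$$
Then $g(a,x)\ge1.09$ and $\tau(a,x)\ge1.04$, so $b\le h(a,x)$.

Every $x\in\Gamma$ has $x_1\in[0.49,2.01]$. It also has $x_2\ge1.48$ or $2x_1+x_2\ge4.47$, according to whether $\tau$ or $g$ attains the minimum. In both cases (3) holds. Thus $\Gamma\times\{y\}\subseteq\mathcal C[m]$.

Conversely, any $(x,y')\in\mathcal C[m]$ has $x_1\le2c$ and $x_2\le h(x_1,y')\le h(x_1,y)$. So it lies below a point of $\Gamma\times\{y\}$. Distinct points of $\Gamma$ are incomparable, so $\Gamma\times\{y\}$ is the efficient set. Its coordinatewise infimum is $(\Phi(y),g(2c,y),a,b)$, as claimed.

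If $\Psi(a,b)=2a$, the first pair of this point is $x=(a,g(2c,y))$. It satisfies (3), and $x_2\le0.55\le h(a,y)$. So $(x,y)\in\mathcal C$. ∎

## B Steering the Recurrence

Write $\mathbf 1=(1,1,1)$. Given coefficients with $\alpha_k+\beta_k-\gamma_k=1$, define
$$L_k(s)(u_1,u_2,u_3)=\big(u_2,\ \ u_2+s(u_3-u_2),\ \ \alpha_ku_2+\beta_ku_3-\gamma_ku_1\big).$$
This linear map fixes $\mathbf 1$ and has determinant $-s\gamma_k$.

**Lemma 8.** *There is a neighborhood $U$ of $(7,2,8)$ with the following property. Let $(\alpha_k,\beta_k,\gamma_k)\in U$, for $0\le k\le17$, be rational coefficients as above. Then every invertible rational matrix $M$ with $M\mathbf 1=\mathbf 1$ equals $L_{17}(s_{17})\cdots L_0(s_0)$ for some rational $s_0,\dots,s_{17}$.*

*Proof.* A matrix fixing $\mathbf 1$ is determined by its images of $v_0=(1,0,0)$ and $w_0=(0,0,1)$. Put $v_{k+1}=L_k(s_k)v_k$, $w_{k+1}=L_k(s_k)w_k$ and $\Delta(u)=u_3-u_2$. We first show that nine steps reach every rational pair $(v_9,w_9)$ outside the zero set of some nonzero polynomial.

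The numbers below are computed with all coefficients equal to $(7,2,8)$. We use them only to see that certain continuous functions of the coefficients are nonzero. This remains true on a small neighborhood $U$.

*Steps 0–5.* Choose $s_1$ so that $\Delta(v_2)=0$, set $s_3=1$, and choose $s_4$ so that $\Delta(v_5)=0$. Since also $\Delta(v_0)=0$, the vectors $v_0,\dots,v_6$ do not depend on $s_0,s_2,s_5$. We get $s_1=2$, $s_4=10$, and
$$
\begin{aligned}
v_1&=-8(0,0,1), & v_2&=-16(0,1,1), & v_3&=-16(1,1,9),\\
v_4&=-16(1,9,17), & v_5&=-16(9,89,89), & v_6&=-16(89,89,729).
\end{aligned}
$$
The choices of $s_1$ and $s_4$ are possible because $\Delta(v_1)$ and $\Delta(v_4)$ are nonzero. Also $\Delta(v_6)\ne0$.

For $k\in\{0,2,5\}$, put $\sigma_k=s_k\Delta(w_k)$, so that $w_{k+1}=L_k(0)w_k+\sigma_k(0,1,0)$. Each of $w_1,\dots,w_6$ is an affine function of $(\sigma_0,\sigma_2,\sigma_5)$, with these coefficient vectors:

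| | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ | $w_6$ |
|---|---|---|---|---|---|---|
| $\sigma_0$ | $(0,1,0)$ | $(1,-1,7)$ | $-\mathbf 1$ | $-\mathbf 1$ | $-\mathbf 1$ | $-\mathbf 1$ |
| $\sigma_2$ | $0$ | $0$ | $(0,1,0)$ | $(1,0,7)$ | $(0,70,6)$ | $(70,70,502)$ |
| $\sigma_5$ | $0$ | $0$ | $0$ | $0$ | $0$ | $(0,1,0)$ |

The vectors in the last column are independent, so $(\sigma_0,\sigma_2,\sigma_5)\mapsto w_6$ is an affine bijection. Moreover $\Delta(w_0)=1$, and the table shows that $\Delta(w_2)$ and $\Delta(w_5)$ are nonconstant. So every rational $w_6$ outside two planes is reached, by taking $s_k=\sigma_k/\Delta(w_k)$.

*Steps 6–8.* Write $v_k=(A_{k-1},A_k,B_k)$, and treat $A_7,A_8,A_9$ as free. Then
$$B_9=\alpha_8A_8+(\beta_8\alpha_7-\gamma_8)A_7+\text{const},$$
and $\beta_8\alpha_7-\gamma_8=6\neq0$. So $(A_7,A_8,A_9)\mapsto v_9$ is an affine bijection. The required parameters are $s_k=(A_{k+1}-A_k)/(B_k-A_k)$.

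None of these numerators or denominators vanishes identically. For the denominators, this is because $\Delta(v_6)\ne0$, while $B_k$ does not depend on $A_k$ for $k=7,8$. So for $v_9$ outside finitely many planes, $s_6,s_7,s_8$ are defined and nonzero, and the last three maps are invertible. A target $w_9$ is then reached whenever its preimage $w_6$ avoids the two planes above. Clearing denominators proves the claim about nine steps.

*All 18 steps.* The same claim holds for steps 9–17. Let $P$ and $P'$ be the two polynomials. The matrices fixing $\mathbf 1$ form an affine space. On it, $X\mapsto\det(X)\,P(X)\,P'(MX^{-1})$ is a nonzero rational function, so it is defined and nonzero at some invertible rational $X$. Realize $X$ with the first nine steps and $MX^{-1}$ with the last nine. ∎

## C Proof of Theorem 4

A two-counter machine has finitely many states, one of which is halting. Each other state $q$ tests a counter $i(q)\in\{1,2\}$ and has two outgoing *edges*, one for "zero" and one for "positive". An edge specifies the next state and a change of $-1$, $0$ or $1$ to that counter. A zero edge never decrements. It is undecidable whether such a machine halts when started with empty counters [4].

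**Lemma 9.** *From a two-counter machine one can compute a gate $\Psi$ and a rational starting point with the following property. If the machine does not halt, the orbit under $R_\Psi$ stays in $[0.995,1.005]^3$ forever. If it halts, the orbit stays there up to and including a point $(c,a,b)$ with $\Psi(a,b)=2a$.*

*Proof.* Call $b/a$ the *ratio* of the point $(c,a,b)$.

*Codes.* Give each state $q$ a rational point $p_q=(c_q,a_q,b_q)$ near $\mathbf 1$, so that the ratios $r_q$ are distinct. Let $f_q^{i(q)}=(0,0,1)$, and let the other of $f_q^1,f_q^2$ be $(1,0,0)$. For the halting state, choose $i(q)$ arbitrarily. The vectors $p_q,f_q^1,f_q^2$ form a basis. We encode state $q$ with counters $n_1,n_2$ as
$$p_q+\rho\,\big(2^{-n_1}f_q^1+2^{-n_2}f_q^2\big),$$
where the rational $\rho>0$ will be chosen last.

*A base path for each edge.* Consider an edge from $q$ to $q'$. For numbers $\omega_{-1},\dots,\omega_{19}$, put
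$$a_k=2\omega_k-\omega_{k+1},\qquad b_k=8\omega_{k-1}-7\omega_k,\qquad \pi_k=(a_{k-1},a_k,b_k).$$
Then $b_{k+1}=7a_k+2b_k-8a_{k-1}$ identically. The map $(\omega_{k-1},\omega_k,\omega_{k+1})\mapsto\pi_k$ is a linear bijection fixing $\mathbf 1$. So the conditions $\pi_0=p_q$ and $\pi_{18}=p_{q'}$ fix the first three and the last three $\omega$'s, at values near $1$. They leave $\omega_2,\dots,\omega_{16}$ free.

For $1\le k\le17$, the ratio of $\pi_k$ depends on exactly those free variables whose indices lie in $\{k-1,k,k+1\}$. These sets of variables are nonempty and distinct. So the 17 ratios are distinct nonconstant rational functions. Treat the edges one at a time, choosing the free variables to be generic rationals near $1$. Then all intermediate ratios, over all edges, differ from each other and from every $r_q$.

*Linear maps along the path.* For the same edge, put
$$(\alpha_k,\beta_k,\gamma_k)=(7a_k,\ 2b_k,\ 8a_{k-1})/b_{k+1},\qquad D_k=\operatorname{diag}(\pi_k).$$
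We take the paths so close to $\mathbf 1$ that these coefficients lie in $U$ and that every $\pi_k$ lies in the interior of $[0.995,1.005]^3$. For any $s_k$, the map $T_k=D_{k+1}L_k(s_k)D_k^{-1}$ sends $\pi_k$ to $\pi_{k+1}$. It has the form
$$T_k(c,a,b)=(a,\ \Psi_k(a,b),\ 7a+2b-8c),$$
with $\Psi_k$ linear.

Let the edge change the counters by $(d_1,d_2)$. Let $M$ be the linear map sending $p_q$ to $p_{q'}$ and $f_q^j$ to $2^{-d_j}f_{q'}^j$ for $j=1,2$. Then $D_{18}^{-1}MD_0$ is invertible and fixes $\mathbf 1$. By Lemma 8, there are rational $s_k$ with $T_{17}\cdots T_0=M$. For every $\rho$, this product sends the code of each configuration that uses the edge to the code of its successor.

*Assembling the gate.* We assign a closed interval of ratios, called a *window*, to each step of each edge.

- Step $0$ of the zero edge from $q$ gets the single point $r_q+\rho/a_q$.
- Step $0$ of the positive edge from $q$ gets $[r_q,\ r_q+\rho/(2a_q)]$.
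- Step $k\in\{1,\dots,17\}$ gets the set of ratios on the image of $p_q+\rho[0,1]f_q^1+\rho[0,1]f_q^2$ under $T_{k-1}\cdots T_0$.

The halting state $q$ gets the window $[r_q,\ r_q+\rho/a_q]$. As $\rho\to0$, the images above shrink to the points $\pi_k$. So for small $\rho$ all windows are disjoint, and all codes and images lie in $[0.995,1.005]^3$.

On the window of a step, define $\psi(r)=\Psi_k(1,r)$. On the halting window, define $\psi(r)=2$. Interpolate linearly between windows and extend by constants outside them. This gives a gate $\Psi$. The ratio of a non-halting code lies in the step-$0$ window of the edge that the machine takes, so $R_\Psi$ applies that edge's maps $T_0,\dots,T_{17}$ in turn. At a halting code, $\Psi(a,b)=2a$. Start from the code of the initial configuration.

All choices are rational and subject to decidable conditions, so they can be found by search. ∎

*Proof of Theorem 4.* Take the gate from Lemma 9 and write its orbit as $(a_{k-1},a_k,b_k)$ for $k\ge0$. Put $b_{-1}=1$. Build $\mathcal C$ as in Appendix A, and let
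$$F=\mathcal C[m^0],\qquad m^0=(2a_{-1},2b_{-1},a_0,b_0).$$
This is a rational polytope containing $0$, so it comes from a scheduling game. Its regress satisfies $F_k=\mathcal C[m^k]$. Apply Lemma 7 inductively, using the homogeneity and symmetry of $\mathcal C$. Up to and including the time a halting code is reached, we get
$$m^k=2^{-k}(2a_{k-1},2b_{k-1},a_k,b_k)\tag{4}$$
for even $k$, and the same with the pairs swapped for odd $k$. Lemma 7 also shows that the PMM $m^1$ is strictly positive.

If the machine does not halt, the $m^k$ are strictly positive and tend to $0$. So the regress never stops and $m^\infty=0$. If a halting code is reached at time $k$, then by Lemma 7 the point $m^{k+1}$ is strictly positive and lies in $\mathcal C$, hence in $F$.

For $n>4$, give each additional player the payoffs of player 4. This does not change the Pareto order. ∎

## D Proof of Theorem 6

*A signal that fires once.* Modify the machine so that its halting state has two *marked* edges to a new state, which loops forever. The new machine never halts. It traverses a marked edge exactly once if the original machine halts, and never otherwise.

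Call $(a_k+b_k)/(2a_{k+1})$ the *skew* of step $k$. Fix a small rational $\zeta>0$, and consider the base path with $\omega_9=1+\zeta$ and all other $\omega$'s equal to $1$. Its only entries different from $1$ are
$$a_8=1-\zeta,\qquad a_9=1+2\zeta,\qquad b_9=1-7\zeta,\qquad b_{10}=1+8\zeta.$$
So step 10 has skew $1+4\zeta$, and every other step has skew at most $1/(1-\zeta)<1+2\zeta$.

Run the construction of Lemma 9 for the new machine. Choose the marked base paths sufficiently close to this path, all other base paths sufficiently close to $\mathbf 1$, and $\rho$ sufficiently small. The orbit stays in $[0.995,1.005]^3$ forever. Every step has skew below $1+2\zeta$, except for one *signal* step if the original machine halts. That step has skew above $1+3\zeta$. Its index is congruent to $10$ modulo $18$, so it is even and at least $10$.

Build $\mathcal C$ with $\eta$ so small that also $\eta K\le\zeta$ on $[0,3]^2$. The four-player bounds $m^k$ follow (4) for all $k$. Define the convex function
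$$J(x)=\max\{0,\ x_2-3(1+2\zeta)x_1\}.$$

Consider $(x,y)\in\mathrm{Eff}(\mathcal C[m^k])$. For odd $k$, the pair $x$ is proportional to $(a_k,b_k)$, so $J(x)=0$. For even $k$, the pair $x$ lies on the scaled arc $\Gamma$ of Lemma 7. Both $J$ and $x_2/x_1$ are largest at its left endpoint. There $x_2/x_1$ equals three times the skew, minus $2\eta K(a_k,b_k)/a_{k+1}\in[0,3\zeta)$. So $J$ vanishes on the efficient set except at the signal step. At that step its maximum is some $j>0$, and $j\le1.51\cdot2^{-10}<1/3$.

We also need the following fact.

$(**)$ Every $(x,y)\in\mathcal C[m^k]$ lies below an efficient point $(\hat x,\hat y)$ with $J(\hat x)\le J(x)$.

This is immediate except at the signal step. There, if $x_2$ is at least the height of the arc's right endpoint, move $x$ horizontally to the right until it meets the arc. This does not increase $J$. Otherwise move to the right endpoint, where $J=0$.

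*The game.* With $Z_0$ from Example 4.1, let
$$F=\{(x,y,z):\ (x,y)\in\mathcal C[m^0],\ \ z\in Z_0,\ \ z_1,z_2\le1-J(x),\ \ z_3,z_4\le1\}.$$
This is a rational polytope in $\mathbb R^8_+$ containing $0$. Player 5's payoff is $z_1$.

Suppose the current bound is $(m^k,\bar z)$, where initially $\bar z=(1,1,1,1)$. By $(**)$, a point of the truncated set is efficient exactly when $(x,y)\in\mathrm{Eff}(\mathcal C[m^k])$ and $z$ is efficient in
$$\{z\in Z_0[\bar z]:\ z_1,z_2\le1-J(x)\}.$$
Each of these sets contains $0$. So the first four coordinates of the next bound are $m^{k+1}$. Away from the signal step, the last four are $\mu(Z_0[\bar z])$.

Since $(1,1,1,1)\in Z_0$, the bound $\bar z$ stays at $(1,1,1,1)$ until the signal. In particular, player 5's PMM payoff is $1$. If the original machine does not halt, her iterated PMM payoff is also $1$.

At the signal step, apply (1) with $t=1-J(x)$ and $t'=1$ to each efficient $x$ with $J(x)>0$. Since $j<1/3$, the new bound is
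$$\bar z=(1-j,\ 1-j,\ 1-2j,\ 1-2j).$$
From then on $\bar z$ follows the regress of Example 4.1 from an unbalanced start, so it tends to $0$. For $n>8$, add copies of player 8. ∎
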